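# Density from Adjacency Alone: The Fourth-Root Threshold for Nearest-Neighbour Graphs on Lines and Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

An unweighted $k$-nearest-neighbour graph stores no distances, and all its vertices have the same out-degree. Von Luxburg and Alamgir showed that, for $n$ samples on a line, it still determines the sampling density when $k\gg n^{2/3}(\log n)^{1/3}$. Later simulations gave good results at logarithmic degree, leaving open how small $k$ can be. We prove that the critical degree is $n^{1/4+o(1)}$. For $n^{1/4+\varepsilon}\le k=o(n)$, the density and the sample locations can be recovered uniformly. For $k\le n^{1/4-\varepsilon}$, no estimator recovers either. Above the threshold and up to $k=n^{3/10}$, the minimax error is $n^{1/2+o(1)}/k^2$. The same threshold holds for data on a smooth arc in any ambient dimension. The upper bound rests on a rigidity estimate for harmonic functions, which holds because transport along the graph is path dependent. The lower bound deforms the sample without changing a single edge.

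## 1 Introduction

Many methods for clustering, embedding and semi-supervised learning begin by replacing the data with its $k$-nearest-neighbour graph. It is natural to ask how much of the distribution survives this step. Degrees do not reveal the density, and on a line hop distances measure probability mass rather than length [1]. Von Luxburg and Alamgir [13] posed the problem of estimating the density from the adjacency matrix, and solved it on the line for $k\gg n^{2/3}(\log n)^{1/3}$. Hashimoto, Sun and Jaakkola [8] need the same degree in this setting, yet report accurate estimates in simulations with $k$ as small as $\log n$.

**Contributions.** We determine the exponent of the required degree for one-dimensional data. It is $1/4$, so the known sufficient condition is far from necessary, while logarithmic degree is not enough.

In Section 2, we describe the graph as a system of approximate midpoint equations. In Section 3, we study the harmonic functions of this system and construct an estimator that succeeds for $k\ge n^{1/4+\varepsilon}$. In Section 4, we prove the matching lower bound and extend both results to curves. All proofs are in the appendices.

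## 2 Background

**Nearest-Neighbour Graphs.** Fix $K\ge1$. Let $\mathcal P$ be the class of densities $p$ on $[0,1]$ with $\log p\in C^2$ and $|(\log p)'|,|(\log p)''|\le K$. Fixing the support only removes the translation and scale, which the graph cannot see.

**Definition 1.** Let $X_1,\dots,X_n$ be independent samples from $p$. The graph $G$ has an arc $i\to j$ if $X_j$ is among the $k$ other samples closest to $X_i$. An estimator maps $G$ to values $\hat p_i,\hat X_i$. Its losses are
$$
L_{\rm den}=\max_i|\hat p_i-p(X_i)|,\qquad
L_{\rm pos}=\min\Big\{\max_i|\hat X_i-X_i|,\ \max_i|\hat X_i-(1-X_i)|\Big\}.
$$

**Midpoints.** Write $x_1<\dots<x_n$ for the sorted sample, and set
$$
m_l=\tfrac12(x_l+x_{l+k+1}),\qquad c(l)=\max\{i:x_i<m_l\}.\tag{1}
$$

**Lemma 2.** *The sequence $c$ determines $G$ up to labels. Conversely, let $k\ge n^{1/4}$. With probability tending to one, uniformly over $\mathcal P$, the graph determines $c$, and the rank of every vertex to within $k$, up to a common reflection.*

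The graph therefore supplies about $n$ equations $x_{c(l)}\approx m_l$, each accurate to about one sample spacing. A smooth non-affine deformation of the line disturbs each of them by about $k^2/n$ spacings. If the errors were independent, the deformation would be visible when $n(k^2/n)^2\gg1$, that is, when $k\gg n^{1/4}$. This is only a heuristic: the errors depend on each other and on the equations, and there are as many unknowns as equations.

## 3 The Recovery Power of Sparse Graphs

**Preliminaries.** We first work in the *flat model*, where $(x_i)_{i\in\mathbb Z}$ has $x_0=0$ and independent standard exponential gaps. We define $m_l$ and $c(l)$ by (1), and put $\lambda=\lceil\log^2k\rceil$. An event holds *with overwhelming probability* if its complement has probability $O(k^{-D})$ for every $D$. In all statements, $\varepsilon>0$ is arbitrary and fixed.

### 3.1 Harmonic Functions and Path-Dependent Transport

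Let $r(x)$ be the distance from $x$ to its $(k+1)$-th closest point, and define the transport maps
$$
F_\pm(x)=x\pm r(x).
$$
Since $r$ is $1$-Lipschitz, these maps are nondecreasing and $2$-Lipschitz. They send $m_l$ to $x_{l+k+1}$ and $x_l$. We call a function $v$ *harmonic at $l$* if
$$
v(m_l)=\tfrac12\big(v(x_l)+v(x_{l+k+1})\big).
$$
The associated walk is $Z_{t+1}=Z_t+\sigma_t r(Z_t)$, with independent uniform signs $\sigma_t$. We write $P_x$ for its law from $x$ when the points are held fixed.

If $r$ were constant, $Z_t$ would depend only on the sum of the signs and would stay on a lattice. In fact, a step to the right followed by a step to the left misses the starting point by about $\sqrt k$. This path dependence spreads the walk out quickly.

**Proposition 3.** *Let $T=\lambda^3$. With overwhelming probability, $P_x(Z_T\in J)\le k^{-1/2+\varepsilon}$ for all $|x|\le k^3/2$ and all unit intervals $J$.*

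Over longer times, the sum of the signs and the accumulated discrepancy form a nondegenerate planar martingale. This gives an occupation bound.

**Proposition 4.** *Let $t_*=\lceil\lambda k^{4/3}\rceil$ and $\mu_x(y)=\sum_{t\le t_*}P_x(\lfloor Z_t\rfloor=y)$. With overwhelming probability, $\sum_{y\in\mathbb Z}\mu_x(y)^2\le k^{1+\varepsilon}$ for all $|x|\le k^2$.*

For constant $r$, the sum would be $k^{2+o(1)}$. The factor $k$ that we gain makes harmonic functions rigid. Let $b$ be an integer with $10k\le b\le k^{5/3}$. Call $\Lambda\subset\{0,\dots,2b-k-1\}$ *dense* if every index in this range is within $3\lambda^4$ of $\Lambda$.

**Proposition 5.** *With overwhelming probability, the following holds. If an absolutely continuous function $v$ on $[0,x_{2b}]$ vanishes at both ends and is harmonic on a dense set, then*
$$
|v(x_b)|\le k^{1/2+\varepsilon}\|v'\|_2 .
$$

Without harmonicity, the best constant would be of order $\sqrt b$.

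### 3.2 From Local Scales to the Density

We compare the lengths of two adjacent blocks of $b$ gaps. In the flat model, let
$$
\theta=\log\frac{x_{2b}-x_b}{x_b-x_0},\qquad
\Theta=\mathbb E\big[\theta\mid c(0),\dots,c(2b-k-1)\big].\tag{2}
$$
Thus $\Theta$ is a known function of the counts. It is the average of $\theta$ over the polytope of configurations with $x_0=0$ and $x_{2b}=1$ that produce them.

**Proposition 6.** *For large $k$ and $10k\le b\le k^{5/3}$, the flat model satisfies $\mathbb E(\Theta-\theta)^2\le k^{1+\varepsilon}/b^2$.*

The proof deliberately ignores most of the counts. Integrating out the points that are then free gives a strictly log-concave posterior, whose variance is controlled by Proposition 5.

**The estimator.** Recover $c$ by Lemma 2. Take $b=\lfloor\min(k^{5/3},n^{2/3})\rfloor$ if $k\le n^{3/5}$, and $b=k+1$ otherwise. Cut the sorted sample at the ranks $i_j=1+jb\le n$, so that block $j$ has length $\Delta_j=x_{i_j}-x_{i_{j-1}}$.

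1. If $k\le n^{3/5}$, obtain $\Theta_j$ by applying the function (2) to the counts of blocks $j$ and $j+1$, with indices shifted by $i_{j-1}$. Otherwise use a left–right count as in [13], namely $\Theta_j=8\big(c(i_{j-1})-i_{j-1}\big)/k-4$.
2. Set $\hat\Delta_j\propto\exp(\Theta_1+\dots+\Theta_{j-1})$, normalised to sum to one.
3. Assign each vertex to the block $j$ nearest its approximate rank. Output $\hat p=b/(n\hat\Delta_j)$ and $\hat X=\hat\Delta_1+\dots+\hat\Delta_j$.

The procedure uses only $G$, and does not need $K$.

**Theorem 7.** *Let $n^{1/4+\alpha}\le k=o(n)$ for some fixed $\alpha>0$. Then $L_{\rm den}$ and $L_{\rm pos}$ tend to zero in probability, uniformly over $\mathcal P$. If also $k\le n^{3/10}$, both are at most $n^{1/2+\varepsilon}/k^2$ with probability tending to one, uniformly over $\mathcal P$.*

> **Summary:** Path dependence lets the graph transmit scale accurately between neighbouring blocks. Chaining these comparisons recovers the density and the locations once $k\ge n^{1/4+\varepsilon}$.

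## 4 The Limits of Recovery

We now show that below this degree the sample can be stretched without detection. Let $S_1<\dots<S_n$ be the first $n$ arrivals of a unit-rate Poisson process. Let $G_0$ be their graph. For $\gamma>0$, let $G_\gamma$ be the graph of the points $e^{\gamma S_j/n}$.

**Proposition 8.** *If $\gamma\le n^{1/2-\varepsilon}/k^2$, the total variation distance between the laws of $G_0$ and $G_\gamma$ tends to zero.*

Applying the stretch directly would change many edges. We therefore also move the points slightly, one at a time, so that every comparison in (1) keeps its outcome. These moves barely affect the law of the sample.

**Theorem 9.** *Let $1\le k\le n^{1/3}$ and $\gamma=\min\{1/4,\ n^{1/2-\varepsilon}/k^2\}$. For either loss $L$ and every sequence of possibly randomised estimators,*
$$
\liminf_{n\to\infty}\ \sup_{p\in\mathcal P}\ \mathbb P_p(L>\gamma/30)\ge\tfrac12 .
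$$
*In particular, consistent recovery is impossible for $k\le n^{1/4-\varepsilon}$.*

Bending the line does not affect the threshold.

**Corollary 10.** *Let $\zeta:[0,1]\to\mathbb R^D$ be a fixed injective unit-speed $C^4$ curve, unknown to the estimator. For $k=o(\sqrt n)$, Theorems 7 and 9 hold for the Euclidean $k$-nearest-neighbour graph of $\zeta(X_1),\dots,\zeta(X_n)$.*

> **Summary:** The critical degree is $n^{1/4+o(1)}$. For $n^{1/4+\alpha}\le k\le n^{3/10}$, the minimax error in probability is $n^{1/2+o(1)}/k^2$ for both losses.

## 5 Related Work, Discussion, and Conclusion

**Recovery from Unweighted Graphs.** The closest work is [13], which introduced the problem and the idea of integrating local comparisons of the density. Hashimoto et al. [8] use the stationary distribution of the random walk on $G$. Their theorem covers every dimension $d$, under an equicontinuity assumption and for $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. For $d=1$, we lower the exponent from $2/3$ to $1/4$ and show that it cannot be lowered further.

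**Ordinal Embedding.** Terada and von Luxburg [12] seek configurations that realise a given neighbour graph, and Cucuringu and Woodworth [6] do so by synchronising local embeddings. Arias-Castro [2] proves consistency for $k\gg\sqrt{n\log n}$ when all distance comparisons within each neighbourhood are also observed. On the line, Theorem 7 needs fewer neighbours and no such comparisons. Our estimator averages over compatible configurations rather than selecting one.

**Probabilistic Tools.** We use the variance inequality of Brascamp and Lieb [5]. Lemma 11 is a discrete form of the Aleksandrov–Krylov occupation estimate [9]. Estimates of this kind were applied to balanced random walks by Lawler [10], and over several steps by Berger and Deuschel [4]. The principle that path dependence constrains harmonic signals is familiar from connection Laplacians [3]. Our lower bound resembles Richthammer's deformations of hard-core particle systems [11], which also preserve constraints at a small cost in likelihood.

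**Limitations.** The bounds match only up to $n^{o(1)}$, and we identify the minimax rate only for $k\le n^{3/10}$. The data must be intrinsically one-dimensional. The lower bound also applies to symmetrised graphs, but our estimator uses the directions of the arcs. The results are asymptotic, so they do not conflict with good performance at small $k$ on moderate samples.

**Conclusion.** For one-dimensional data, an unweighted nearest-neighbour graph retains the density and the geometry above degree $n^{1/4+o(1)}$, and loses both below it.

## A Harmonic Function Proofs

Since $\varepsilon$ is arbitrary, we take it small and allow bounds with $C\varepsilon$ in place of $\varepsilon$. Let $N(I)$ count the points in $I$, and let $\mathcal G$ be the event that
$$
\big|N(I)-|I|\big|\le\lambda\big(1+\sqrt{|I|}\big)\quad\text{for all intervals }I\subset[-k^3,k^3].\tag{3}
$$
Bernstein's inequality and a union bound over integer endpoints show that $\mathcal G$ has overwhelming probability. Put $h=k/2$. On $\mathcal G$, we have $r(x)=h+O(\lambda\sqrt k)$ for $|x|\le k^3-k$. We write $W_t=\sum_{s<t}\sigma_s$.

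### Proof of Proposition 3

Fix an integer starting point $x$. For $|m|\le T+1$, let $Q_m$ be the interval of length $h/2$ centred at $x+mh$. Let $\nu_m$ count the points between $Q_m$ and $Q_{m+1}$. Apart from the deterministic point at $0$, these counts are independent Poisson variables of mean $h/2$. They are also independent of the points in the intervals $Q_m$.

**Step 1: dependence on the counts.** Take two configurations in $\mathcal G$ that agree in every $Q_m$ and have counts $\nu$ and $\nu+s$. Run walks $Z,Z'$ in them with the same signs, from starting points within $1$ of $x$. For $t\le T$, both are within $O(T\lambda\sqrt k)=o(h)$ of $x+W_th$.

Suppose $W_t=m$, and let $r,r'$ be the two current radii. The intervals $[Z_t-r,Z_t+r]$ and $[Z'_t-r',Z'_t+r']$ have endpoints in $Q_{m\pm1}$. Each contains $k+1$ or $k+2$ points of its own configuration. Applying (3) between corresponding endpoints gives
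$$
2(r'-r)=-(s_{m-1}+s_m)+O\big(\lambda(1+\sqrt D)\big),\qquad D=\max_{t\le T}|Z'_t-Z_t| .
$$
Summing over the steps yields $D\le 2T\|s\|_\infty+CT^2\lambda^2$. Substituting this back,
$$
Z'_T-Z_T=-\tfrac12\langle A(\sigma),s\rangle+O\big(\lambda^8(1+\|s\|_\infty^{1/2})\big).\tag{4}
$$
Here $A(\sigma)_m=d_m+d_{m+1}$, where $d_m=\sum_{t<T:\,W_t=m}\sigma_t$.

With $s=0$, (4) shows that moving the start by at most $1$ moves the endpoint by $O(\lambda^8)$. It therefore suffices to treat integer $x$ and intervals $J'$ of length $\lambda^9$ with integer endpoints.

**Step 2: different paths give independent vectors.** The vector $A(\sigma)$ determines the finitely supported sequence $d$, and hence $W_T=\sum_m d_m$. Let $u_m^+$ and $u_m^-$ count the up and down steps of $W$ from $m$. Then $u_m^+-u_m^-=d_m$, while $u_m^+-u_{m+1}^-$ is determined by $W_T$. So $A(\sigma)$ determines all $u_m^\pm$.

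A path is specified by the order of its departures from each site. Given counts $u^\pm$ therefore have probability at most
$$
\prod_m\binom{u_m^++u_m^-}{u_m^+}2^{-u_m^+-u_m^-}\le2^{-R},
$$
where $R$ is the number of sites with a departure. If $R<\lambda$, then $W$ stays in $[-\lambda,\lambda]$ for $\lambda^3$ steps, which has probability at most $e^{-c\lambda}$. Hence every value of $A(\sigma)$ has probability at most $e^{-c\lambda}$.

Fix an integer $q$. A subspace of dimension less than $q$ contains at most $(2T+1)^q$ integer vectors with entries in $[-T,T]$. For independent sign sequences $\sigma^1,\dots,\sigma^q$, the vectors $A(\sigma^i)$ are thus linearly independent with overwhelming probability.

**Step 3: moments.** Fix such sequences, and choose $q$ coordinates on which their matrix is invertible. Its entries are integers bounded by $T$, so its inverse has norm at most $\lambda^{C_q}$. Condition on the points in all $Q_m$ and on the other coordinates of $\nu$.

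Consider two values of $\nu$ that each admit a configuration in $\mathcal G$ for which all $q$ walks end in $J'$. By (4), their difference satisfies $\|s\|_\infty\le\lambda^{C_q}(1+\|s\|_\infty^{1/2})$. After enlarging $C_q$, there are at most $\lambda^{C_q}$ such values. Each has conditional probability at most $(C/\sqrt k)^q$. Consequently,
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,P_x(Z_T\in J')^q\big]\le k^{-q/2+o(1)} .
$$
By Markov's inequality and a union bound over $O(k^6)$ pairs $(x,J')$, the conclusion fails on $\mathcal G$ with probability at most $k^{6-q\varepsilon+o(1)}$. As $q$ is arbitrary, the result follows. ∎

### An occupation estimate

We use two classical facts [7, Theorems 1.6.2 and 1.4.2]. For a finite Borel measure $\nu$ on an open planar disc of radius $R$, there is a convex function $u$, continuous up to the boundary and zero there, whose subdifferential satisfies $|\partial u(E)|=\nu(E)$ for all Borel sets $E$. Moreover, $\sup|u|\le CR\,\nu(\text{disc})^{1/2}$.

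**Lemma 11.** *Let $0<\rho\le1\le B$. Let $(Y_j)_{j\le J}$ be a planar martingale with $|Y_0|\le B$ and increments $|\xi_j|\le B$. Assume $\mathbb E[\langle e,\xi_j\rangle_+\mid\text{past}]\ge2\rho$ for every unit vector $e$. Let $\tau$ be the first time that $|Y_j|>B$, capped at $J$. If measurable functions $f,F$ satisfy $0\le f(y)\le F(y')$ whenever $|y-y'|\le1$, then*
$$
\mathbb E\sum_{j<\tau}f(Y_j)\le C\rho^{-2}B\,\|F\|_{L^2(|y|<3B)} .
$$

*Proof.* Take $u$ as above for $\nu=F^2\,dy$ on the disc of radius $3B$. Condition on the past with $Y_j=y$ and $j<\tau$, and put $\Gamma=\mathbb E\,u(y+\xi_j)-u(y)$.

Fix $g\in\partial u(y)$, and let $g'\in\partial u(y')$ with $|y'-y|\le\rho$. The function $z\mapsto u(z)-u(y)-\langle g,z-y\rangle$ is nonnegative and is at least $\langle g'-g,z-y'\rangle$. Hence
$$
\Gamma\ge\mathbb E\langle g'-g,\ \xi_j+y-y'\rangle_+\ge\rho\,|g'-g| .
$$
So $\partial u$ maps the disc of radius $\rho$ about $y$ into a disc of radius $\Gamma/\rho$. Comparing areas gives $\rho^2f(y)^2\le\Gamma^2/\rho^2$, that is, $f(y)\le\Gamma/\rho^2$. The expected sum of the drifts $\Gamma$ before time $\tau$ is at most $\sup|u|$. ∎

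### Proof of Proposition 4

Work on $\mathcal G$ and on the event of Proposition 3. Up to time $t_*+T$, the walk stays in $[-k^3/2,k^3/2]$. The process
$$
Y_t=\Big(W_t,\ \frac{Z_t-x-hW_t}{\sqrt k}\Big)
$$
is a martingale whose increments have the form $\sigma_t(1,O(\lambda))$.

**Nondegeneracy.** Condition on the past at time $t$. Let $\xi=Y_{t+T}-Y_t$, and let $e=(e_1,e_2)$ be a unit vector.

- If $|e_2|\le\lambda^{-2}$, each step has projection at least $1/2$ in absolute value, so $\mathbb E\langle e,\xi\rangle^2\ge1/4$.
- Otherwise, the event $|\langle e,\xi\rangle|\le k^{-2\varepsilon}$ confines $Z_{t+T}$ to $2T+1$ intervals of length at most $2\lambda^2k^{1/2-2\varepsilon}$. By Proposition 3, it has probability at most $1/2$.

In both cases $\mathbb E\langle e,\xi\rangle^2\ge k^{-4\varepsilon}/2$. Since $\xi$ is centred and $|\xi|\le C\lambda T$, we obtain $\mathbb E\langle e,\xi\rangle_+\ge2\rho$ with $\rho=k^{-5\varepsilon}$.

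**Coarse cells.** Put $B=\lambda^3k^{2/3}$. By Azuma's inequality, $\max_{t\le t_*}|Y_t|\le B$ with overwhelming $P_x$-probability. Let $I_j=[j\sqrt k,(j+1)\sqrt k)$ and $\bar\mu(j)=\sum_{t\le t_*}P_x(Z_t\in I_j)$.

Take a sequence $g\ge0$ with $\|g\|_2\le1$. Define $f(y)=g(j)$ if $y_1\in\mathbb Z$ and $x+hy_1+\sqrt k\,y_2\in I_j$, and $f(y)=0$ if $y_1\notin\mathbb Z$. Let $F$ be the maximum of $f$ within distance $1$. In the disc of radius $3B+1$, each $j$ occurs for at most $CB/\sqrt k$ integers $y_1$. Hence $\|F\|_{L^2(|y|<3B)}^2\le CB/\sqrt k$.

Apply Lemma 11 to each of the $T$ subsequences of times modulo $T$, and take the supremum over $g$. This gives
$$
\|\bar\mu\|_2\le CT\rho^{-2}B^{3/2}k^{-1/4}+1\le k^{3/4+C\varepsilon}.
$$

**Unit cells.** If $\lfloor Z_t\rfloor=y$ and $t\ge T$, then $Z_{t-T}$ is within $CT\lambda\sqrt k$ of $y+mh$ for some $|m|\le T$. Let $\mathcal R(y)$ index the coarse cells that meet this set. The Markov property and Proposition 3 bound the contribution of the times $t\ge T$ to $\mu_x(y)$ by
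$$
k^{-1/2+\varepsilon}\sum_{j\in\mathcal R(y)}\bar\mu(j).
$$
Each $\mathcal R(y)$ has $k^{o(1)}$ elements, and each $j$ belongs to at most $k^{1/2+o(1)}$ of these sets. By Cauchy–Schwarz,
$$
\|\mu_x\|_2\le T+k^{-1/4+2\varepsilon}\|\bar\mu\|_2\le k^{1/2+C\varepsilon}.\qquad∎
$$

### Proof of Proposition 5

Work on $\mathcal G$ and on the event of Proposition 4. Let $v$ be harmonic on the dense set $\Lambda$, and let $I$ be the interval spanned by $\{m_l:l\in\Lambda\}$. By monotonicity, $F_\pm(I)\subset[0,x_{2b}]$. By (3), every point of $I$ is within $D=C\lambda^4$ of one of these midpoints.

Extend $v$ by zero, and set $\omega(x)=\int_{|z-\lfloor x\rfloor|\le2D+1}|v'(z)|\,dz$. Then $\sum_{y\in\mathbb Z}\omega(y)^2\le CD^2\|v'\|_2^2$. Comparing $x\in I$ with a nearby midpoint, and using that $F_\pm$ are $2$-Lipschitz, gives
$$
\Big|\frac{v(F_+x)+v(F_-x)}2-v(x)\Big|\le\omega(x)+\frac{\omega(F_+x)+\omega(F_-x)}2 .
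$$

Start the walk at $x_b$, and let $\tau$ be its exit time from $I$. Summing the last inequality along the walk yields
$$
|v(x_b)|\le E_{x_b}|v(Z_{\tau\wedge t_*})|+2\sum_y\mu_{x_b}(y)\,\omega(y).
$$
By Proposition 4, the second term is at most $k^{1/2+\varepsilon}\|v'\|_2$.

The point $Z_\tau$ is within $Ck$ of an end of $[0,x_{2b}]$, so $|v(Z_\tau)|\le C\sqrt k\,\|v'\|_2$. The walk is a martingale with steps of size at least $k/3$, so its expected exit time from any start is at most $C(b/k)^2\le Ck^{4/3}$. By the Markov property, $P_{x_b}(\tau>t_*)\le e^{-c\lambda}$. Since $\sup|v|\le C\sqrt b\,\|v'\|_2$, this event contributes a negligible amount. ∎

## B Proofs for the Recovery Power

### Proof of Lemma 2

The vertex of rank $i$ and its out-neighbours form the window of ranks $[a_i,a_i+k]$, where $a_i=1+\#\{l:m_l<x_i\}$. Thus $c$ determines all $a_i$, and conversely $c(l)=\#\{i:a_i\le l\}$.

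Two windows share $(k+1-|a_i-a_j|)_+$ vertices. The graph therefore reveals $|a_i-a_j|$ whenever it is at most $k$. With probability tending to one, all gaps are $O(\log n/n)$, while any $k$ consecutive gaps have total length at least $ck/n$. Then no gap contains $k+1$ midpoints, so $a_{i+1}-a_i\le k$.

Shortest paths with these known distances now give every $|a_i-a_j|$. As $a_1=1$ and $a_n=n-k$, this determines the window of each vertex up to a common reflection. ∎

### Proof of Proposition 6

Conditioning on fewer counts can only increase the mean squared error. We select the counts adaptively, so that the points they involve are separated.

**Selecting counts.** Put $M=\lambda^4$. Give $x_i$ rank $i$, and give $m_l$ rank $c(l)+1/2$. Initially mark $x_0,x_b,x_{2b}$. A query at $l$ reveals $c(l)$ and marks $x_l$, $m_l$ and $x_{l+k+1}$.

First query $l=M$. After a query at $l$, stop if $l+2M>2b-k-1$. Otherwise query the least $l'\in[l+M,l+2M]$ for which the three numbers
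$$
l',\qquad l'+k+1,\qquad c(l)+l'-l
$$
are all at least $M/100$ from every marked rank. Abort if there is no such $l'$, or if two marked ranks ever differ by less than $2$.

On $\mathcal G$ we never abort. Indeed, (3) gives $c(l')=c(l)+l'-l+O(\lambda^3)$ and $c(l)=l+h+o(k)$. Marked left ends are at least $M$ apart in rank, as are right ends, and marked midpoints are at least $M/2$ apart. Each of the three numbers can therefore be obstructed by at most eight marks. Together these exclude at most $24(M/50+1)<M$ candidates. The prediction error $O(\lambda^3)$ is $o(M)$, so the new marks are separated. The queried set is dense, and consecutive marks are at distance at most $CM$.

**The posterior.** Fix a transcript without an abort. Each query is a function of the earlier answers, so conditioning on the transcript just fixes the queried values $c(l)$.

Let $y$ be the vector of marked sample points other than $x_0$. The lengths $\ell_s(y)$ between consecutive marks are linear in $y$. The $s$-th such segment contains a known number $n_s\ge1$ of unmarked points. The vector $(x_1,\dots,x_{2b})$ has density $e^{-x_{2b}}$ on the ordered cone. Integrating out the unmarked points shows that $y$ has density proportional to
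$$
e^{-U(y)}=e^{-x_{2b}}\prod_s\ell_s(y)^{n_s}
$$
on the convex set where all $\ell_s>0$.

Identify a direction $v$ in this space with the function on $[0,x_{2b}]$ that interpolates the velocities of the marks linearly. It vanishes at $0$ and is harmonic at every queried index. The Hessian satisfies
$$
\nabla^2U(v,v)=\sum_s n_s\frac{\ell_s(v)^2}{\ell_s(y)^2}\ge\frac{\|v'\|_2^2}{\max_s\ell_s(y)} .
$$

The Brascamp–Lieb inequality [5] states that, for a density proportional to $e^{-U}$ on an open convex set with $\nabla^2U$ positive definite, a smooth square-integrable function $\theta$ satisfies
$$
\operatorname{Var}\theta\le\mathbb E\,Q,\qquad Q=\sup_{v\ne0}\frac{d\theta(v)^2}{\nabla^2U(v,v)} .
$$

**Bounding $Q$.** Let $v_0(x)=v(x)-xv(x_{2b})/x_{2b}$. This function is harmonic at the same indices, vanishes at both ends, and has $\|v_0'\|_2\le\|v'\|_2$. Moreover,
$$
d\theta(v)=-v_0(x_b)\Big(\frac1{x_b}+\frac1{x_{2b}-x_b}\Big).
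$$
By Proposition 5, $Q\le CMk^{1+2\varepsilon}/b^2$ with overwhelming probability.

Cauchy–Schwarz always gives $Q\le2x_{2b}\big(x_b^{-1}+(x_{2b}-x_b)^{-1}\big)$, and this bound has a bounded second moment. Since $\mathbb E\theta^4$ is also bounded, the exceptional event and the aborted transcripts contribute $O(k^{-D})$ for every $D$. Averaging over transcripts completes the proof. ∎

### Proof of Theorem 7

The class $\mathcal P$ is closed under reflection, so we may assume that Lemma 2 returns the true orientation. Concentration of uniform order statistics gives, with probability tending to one and for all $j$,
$$
\Delta_j=\frac{b}{n\,p(x_{i_j})}\Big(1+O\big(b/n+\sqrt{\log n/b}\big)\Big),\qquad\sum_j\Delta_j=1-O(b/n).\tag{5}
$$
Let $\mathcal E=\max_j\big|\sum_{i<j}\Theta_i-\log(\Delta_j/\Delta_1)\big|$. When $\mathcal E\le1$, (5) bounds both losses by $C\big(\mathcal E+b/n+\sqrt{\log n/b}\big)$.

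**The case $k\le n^{3/5}$.** Put $e_j=\Theta_j-\log(\Delta_{j+1}/\Delta_j)$ and $V=k^{1+\varepsilon}/b^2$. We treat even $j$; odd $j$ is identical. Condition on the points $x_{i_j}$ with $j$ odd, on the event that consecutive ones are within $Cb/n$.

The errors $e_j$ are then independent. After rescaling its two blocks to $[0,1]$, each error is a fixed function $e$ of $2b-1$ independent points with density $1+O(b/n)$. In the flat model these points are uniform, $\mathbb Ee=0$ by (2), and $\mathbb Ee^2\le V$ by Proposition 6.

Let $R$ be the likelihood ratio with respect to the flat model. Since $b^3\le n^2$, the following hold under the flat law for every fixed integer $q\ge2$:
$$
\mathbb ER^q\le(1+C_qb^2/n^2)^{2b}\le C_q',\qquad\mathbb E(R-1)^2\le Cb^3/n^2 .
$$
The conditional mean of $e_j$ is $\mathbb E[e(R-1)]$, which has absolute value at most $C\sqrt V\,b^{3/2}/n$. Its conditional second moment is
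$$
\mathbb E[e^2R]\le n^\varepsilon V+\mathbb E\big[e^2R\,\mathbf 1_{R>n^\varepsilon}\big]\le2n^\varepsilon V,
$$
where we used a large $q$ and the bounded fourth moment of $e$.

There are at most $n/b$ terms. Summing the means and applying Kolmogorov's maximal inequality gives, with probability tending to one,
$$
\mathcal E\le n^{C\varepsilon}\Big(\sqrt{nk/b^3}+\sqrt{k/b}\Big).
$$
This bound also dominates the errors in (5).

For $k\le n^{2/5}$, the bracket is $O(\sqrt n/k^2+k^{-1/3})$, and its first term dominates when $k\le n^{3/10}$. For $n^{2/5}<k\le n^{3/5}$, it is $O(n^{-1/30})$. Taking $\varepsilon$ small proves both claims in this range.

**The case $k>n^{3/5}$.** Condition on all $x_{i_j}$. The counts $c(i_{j-1})-i_{j-1}$ are independent binomials with $k$ trials. By Taylor expansion, their success probabilities are
$$
\tfrac12-\tfrac18\big(\log p(x_{i_j})-\log p(x_{i_{j-1}})\big)+O(\Delta_j^2).
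$$
Each $\Theta_j$ has variance at most $16/k$. Kolmogorov's inequality and (5) show that $\mathcal E$ is $O(\sqrt n/k+k/n+\sqrt{\log n/k})$ in probability, which tends to zero. ∎

## C Lower Bound Proofs

### Proof of Proposition 8

We construct an injective map $S\mapsto S'$, defined on a set of probability $1-o(1)$, such that the points $e^{\gamma S'_j/n}$ have the same graph as the points $S_j$. We then show that it nearly preserves measure. Set
$$
a=9n^{-1/2-\varepsilon}\log^2n,\qquad w=\frac1{\log n},\qquad q=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\qquad\eta=4^{q+1}a .
$$
Then $n\eta^2\log n\to0$. Put $S_0=S'_0=0$ and $\psi_j=S'_j-S_j$.

**Step 1: cells.** For $j\ge k+2$, write $l=j-k-1$. Given the earlier points, $c(l)$ is determined by the position of $S_j$ among the thresholds
$$
z_{j,i}=2S_i-S_l,\qquad l<i<j .
$$
These divide $(S_{j-1},\infty)$ into *cells*, indexed by the resulting value of $c(l)$. For $j\le k+1$ there is a single cell. A cell is *entered* if it meets $(S_{j-1},S_j)$, and *short* if its length is less than $4\eta$.

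Given $S_l$ and $S_{j-1}$, the $k-1$ points between them are uniform. For $k\ge2$ we have $\mathbb E(S_{j-1}-S_l)^{-1}=1/(k-1)$. Treating $i=j-1$ separately, we obtain for all $k$ and $t$
$$
\mathbb P\big(|z_{j,i}-S_{j-1}|\le t\text{ for some }i\big)\le2t.\tag{6}
$$

An entered cell other than the first begins at some $z_{j,i}\in(S_{j-1},S_j)$. Its length is $2(S_{i+1}-S_i)$ or infinite. For each $i$ this happens for at most one $j$, because $z_{j,i}$ decreases in $j$. Hence at most $2n$ cells are entered in total, and by (6),
$$
\mathbb E\,\#\{\text{entered cells of length at most }t\}\le3nt.\tag{7}
$$
The cells at step $j$ are determined by the past. The expected number of arrivals in short cells thus equals the expected length traversed in them, which is $O(n\eta^2)=o(1)$.

**Step 2: chains of nearly tight constraints.** Draw an arrow $j\to j-1$ if $S_j-S_{j-1}\le2w$. Draw arrows $j\to i$ and $j\to l$ if $|S_j-z_{j,i}|\le2w$. The arrows leaving $j$ are determined by $S_1,\dots,S_j$. Given $S_1,\dots,S_i$, the expected number of arrows into $i$ is at most $8w$, for the following reasons.

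- The arrow from $i+1$ due to a small gap has probability at most $2w$.
- An arrow with $i$ as the middle index requires $S_j+S_{j-k-1}$ to lie in a fixed interval of length $4w$. Each term of this sequence exceeds the previous one by an already known positive amount plus a fresh exponential. The sequence therefore has conditional intensity at most one, and contributes at most $4w$.
- An arrow with $i$ as the left index requires one of $k$ uniform points to be within $w$ of $(S_i+S_{i+k+1})/2$. This has probability at most $2wk\,\mathbb E(S_{i+k+1}-S_i)^{-1}=2w$.

The expected number of directed paths with $q$ arrows is therefore at most $(n+1)(8w)^q=o(1)$.

We abort at step $j$ if $S_j$ lands in a short cell, if $S_j-S_{j-1}>2\log n$, or if a path with $q$ arrows starts at $j$. The probability of aborting is $o(1)$.

**Step 3: the map.** Suppose that $S'_1<\dots<S'_{j-1}$ are defined, with $|\psi_i|\le\eta/4$. For the stretched points, the thresholds are
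$$
z'_{j,i}=S'_i+\frac n\gamma\log\big(2-e^{-\gamma(S'_i-S'_l)/n}\big).
$$
They increase with $i$. We have $|\log(2-e^{-t})-t|\le t^2$ for $t\ge0$, and $S'_i-S'_l\le3k\log n$. Hence
$$
|z'_{j,i}-z_{j,i}|\le2|\psi_i|+|\psi_l|+a\le\eta.\tag{8}
$$

Let $I=(u,v)$ be a cell that is not short. Let $(u',v')$ be the cell of $(S'_{j-1},\infty)$ that gives the same value of $c(l)$. By (8), its endpoints are within $\eta$ of those of $I$. With $w_I=\min(w,|I|/2)\ge2\eta$, define on $I$
$$
H_j(x)=x+(u'-u)\Big(1-\frac{x-u}{w_I}\Big)_++(v'-v)\Big(1-\frac{v-x}{w_I}\Big)_+ ,
$$
omitting the last term if $v=\infty$. This maps $I$ onto $(u',v')$ with slope in $[1/2,3/2]$. Set $S'_j=H_j(S_j)$.

We check that $|\psi_j|\le\eta/4$. We have $\psi_j=0$ unless $S_j$ is within $w$ of an end of its cell, and then $|\psi_j|$ is at most the displacement of that end. A right end is a threshold. A left end is the larger of $S_{j-1}$ and a threshold, and these two can exchange order under the map only if they are within $2\eta\le w$. Therefore
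$$
|\psi_j|\le a+3\max_{j\to i}|\psi_i|,
$$
and $\psi_j=0$ if no arrow leaves $j$. Induction on the length of the longest path from $j$ gives $|\psi_j|\le4^qa=\eta/4$ before an abort.

Thus the map is well defined and preserves every $c(l)$. It is injective, because distinct cells have disjoint images at every step.

**Step 4: the likelihood.** The density of $S$ is $e^{-S_n}$. Changing variables one coordinate at a time gives, for every set $\mathcal A$ of graphs,
$$
\mathbb P(G_\gamma\in\mathcal A)\ge\mathbb E\big[R\,\mathbf 1\{G_0\in\mathcal A,\text{ no abort}\}\big],\qquad R=e^{-\psi_n}\prod_jH_j'(S_j).\tag{9}
$$

For $x\in(S_{j-1},S_j]$, let $s(x)=H_j'(x)-1$. Set $s=0$ in short cells, after an abort, and after $S_n$. This function is predictable, and $|s|\le1/2$. An entered cell contributes at most $2\eta^2/w_I$ to $\int s^2$. Summing (7) over dyadic lengths gives
$$
\mathbb E\int s^2\le Cn\eta^2\big(1/w+\log(1/\eta)\big)=o(1).
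$$
By Poisson compensation, this quantity equals both $\mathbb E\sum_js(S_j)^2$ and $\mathbb E\big(\sum_js(S_j)-\int s\big)^2$. Hence $\sum_j\log(1+s(S_j))-\int s\to0$ in probability.

Without an abort, the integral of $s$ over $(S_{j-1},S_j]$ equals $\psi_j-\psi_{j-1}$, up to two kinds of error. Each short cell crossed contributes at most $2\eta$. A further error of at most $2\eta$ can occur if a threshold is within $2\eta$ of $S_{j-1}$. By (6) and (7), the total error has expectation $O(n\eta^2)$.

It follows that $\int s-\psi_n\to0$, and so $R\to1$, in probability on the event of no abort. Now (9) gives $\mathbb P(G_\gamma\in\mathcal A)\ge\mathbb P(G_0\in\mathcal A)-o(1)$, uniformly in $\mathcal A$. ∎

### Proof of Theorem 9

We may assume $\varepsilon<1/6$, so that $\gamma\gg n^{-1/2}$. For $U$ uniform on $[0,1]$, the variable $(e^{\beta U}-1)/(e^\beta-1)$ has density
$$
p_\beta(x)=\frac{e^\beta-1}{\beta\,(1+(e^\beta-1)x)},\qquad p_0=1 .
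$$
These densities lie in $\mathcal P$ for $0\le\beta\le1/2$.

The ratios $S_j/S_{n+1}$ are uniform order statistics, independent of $S_{n+1}$, and the graph is invariant under affine maps. After a uniformly random relabelling, $G_0$ is therefore the graph of a sample from $p_0$. Likewise, $G_\gamma$ is the graph of a sample from $p_\beta$ with the random parameter $\beta=\gamma S_{n+1}/n$. With probability tending to one, $\beta\in[0.9\gamma,1.1\gamma]$.

For such $\beta$, we have $p_\beta(0)\ge1+\beta/2$, and the median of $p_\beta$ is $\frac12-\frac12\tanh(\beta/4)$. So, with probability tending to one,
$$
\max_ip_\beta(X_i)-1\ge\gamma/10,\qquad\big|\operatorname{median}_iX_i-\tfrac12\big|\ge\gamma/10 .
$$
Under $p_0$, both quantities are $o(\gamma)$ in probability. An estimator determines the first to within $L_{\rm den}$ and the second to within $L_{\rm pos}$.

Thresholding the relevant estimate at $\gamma/20$ thus distinguishes $G_0$ from $G_\gamma$ whenever $L\le\gamma/30$, outside events of probability $o(1)$. By Proposition 8, the two error probabilities of any such test sum to at least $1-o(1)$. ∎

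### Proof of Corollary 10

It suffices to show that the graph on the curve equals the graph on the line with probability tending to one. With this probability, all lengths $x_{l+k+1}-x_l$ are at most $t_n=C(k+\log n)/n$. Taylor expansion gives
$$
|\zeta(x+t)-\zeta(x)|=|t|-\tfrac1{24}|\zeta''(x)|^2|t|^3+O(t^4).
$$
This distance increases with $|t|$ on each side of zero for small $|t|$. By injectivity, it is bounded below for all other $t$.

Neighbourhoods on the curve are therefore windows of ranks. They are decided by comparing the distances from the point of rank $i$ to those of ranks $l$ and $l+k+1$. The first two terms of the expansion are even in $t$, so such a comparison can differ from that on the line only if $|x_i-m_l|\le Ct_n^4$.

Given $x_l$ and $x_{l+k+1}$, the $k$ points between them have density at most $C/(x_{l+k+1}-x_l)$. Also $\mathbb E[k/(x_{l+k+1}-x_l)]\le Cn$. The expected number of such pairs $(i,l)$ is thus $O(n^2t_n^4)$, which tends to zero when $k=o(\sqrt n)$. ∎
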